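\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\re}{{\rm Re}\,}

\title{Waves with persistent memory controlled by a one-sided boundary traction: a loss of derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the scalar wave equation, with or without a memory term of Maxwell--Boltzmann type, in a smooth bounded region of $\R^d$. Part of the boundary is clamped and the control is the traction on the rest. An elastic string can be steered to every state of finite energy by a nonnegative traction. We prove that this fails if $d\ge2$ and the region is convex or has disconnected boundary. The finite energy states reached by tractions which are bounded from below form a meagre set, even if measures and arbitrarily long times are allowed. In each fixed time a positive fraction of a derivative is lost. If the clamped and the loaded parts are separated, and both the elastic and the viscoelastic system are controllable without constraints, the loss is at most one half. For certain bodies it is exactly one half. The proof constructs waves whose boundary values approximately reproduce a Riesz product at each reflection: diffraction is used to cancel the changes of sign.
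\end{abstract}

\section{Introduction}

A body occupies a region $\Omega\subset\R^d$. It is clamped on a part $\Gamma_0$ of its boundary and loaded by a traction $f$ on the remaining part $\Gamma_1$. In the scalar model of viscoelasticity used in~\cite{P}, its displacement solves
\begin{equation}\label{eq:w}
w''=\Delta w+bw+\int_0^tK(t-r)w(r)\dd r,
\end{equation}
\begin{equation}\label{eq:bc}
w(0)=w'(0)=0,\qquad w=0\ \text{on }\Gamma_0,\qquad \partial_\nu w=f\ \text{on }\Gamma_1 .
\end{equation}
The case $b=0$, $K=0$ is the \emph{elastic} system. Many actuators (a pressure, a contact, a cable) act in one direction only. We ask how much of exact controllability survives this restriction.

We work under the following assumptions.
\begin{enumerate}
\item $d\ge2$, and $\Omega$ is bounded and connected, with $C^\infty$ boundary.
\item $\Gamma_0$ is closed with nonempty interior in $\partial\Omega$, and $\Gamma_1=\partial\Omega\setminus\Gamma_0\ne\emptyset$. We call the two parts \emph{separated} if $\Gamma_1$ is closed too. This is the setting of~\cite{P}, and it forces $\partial\Omega$ to be disconnected. We assume it only where we say so.
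\item The number $b$ and the continuous kernel $K$ are real. So are controls and states.
\end{enumerate}
Let $A$ be the operator $-\Delta$ with the homogeneous boundary conditions in~\eqref{eq:bc}, and put
\[
H_r={\rm dom}\,A^{r/2},\qquad X_r=H_r\times H_{r-1},\qquad \Sigma_T=\Gamma_1\times[0,T].
\]
So $X_1$ is the energy space, and the states in $X_{1+s}$ have $s$ additional derivatives. Exact controllability of the elastic system at a time $T_0$ is the property
\begin{itemize}
\item[\bf(C)] every state in $X_1$ is reached by the elastic system at time $T_0$, with a traction in $L^2(\Sigma_{T_0})$.
\end{itemize}
It holds for large $T_0$ if, for example, the two parts are separated and there is $x_0$ with $(x-x_0)\cdot\nu\le0$ on $\Gamma_0$ and $(x-x_0)\cdot\nu>0$ on $\Gamma_1$. See~\cite{LT89,Ko}, and~\cite{BLR} for conditions in terms of rays. Pandolfi lifted it to the system with memory.

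\begin{Theorem}[\cite{P}]\label{th:P}
Let the two parts be separated. Suppose that at every time larger than $T_*$ the elastic system is exactly controllable from $\Gamma_1$, both by the traction and by the deformation. Let $T>T_*$. Then the map $f\mapsto(w(T),w'(T))$, defined on $C_c^\infty(\Gamma_1\times(0,T))$, has a closure from $L^2(\Sigma_T)$ to $X_1$ which is surjective. In particular these smooth tractions reach a dense subspace of $X_1$.
\end{Theorem}

The known results on sign constraints are encouraging. A controllable finite dimensional system without real eigenvalues is controllable by nonnegative controls \cite{SY,Br}. For the wave equation in several dimensions, Pighin and Zuazua~\cite{PZ} use nonnegative controls to connect, in large time, steady states generated by strictly positive controls, and also states which lie on suitable trajectories. The clamped elastic string of length $\ell$ is even better behaved. Its free motions satisfy $\phi(t+2\ell)=-\phi(t)$, so a pull can be replaced by a push exerted $2\ell$ earlier. Hence nonnegative square integrable tractions reach \emph{all} of $X_1$ in time $4\ell$.

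A clamped wall reverses the sign of a pulse in every dimension, so one may expect the same result for, say, a spherical shell. We prove that this expectation is false.

\begin{Definition}
A traction is \emph{one-sided} if it is a finite measure $f$ on $\Sigma_T$ such that $f+M\ge0$ for some constant $M$. We denote by $\mathcal R_T$ the set of the states in $X_1$ which~\eqref{eq:w}--\eqref{eq:bc} reaches at time $T$ with one-sided tractions.
\end{Definition}

Thus impacts are allowed, and $M$ may depend on the target. We use a mild condition on the billiard in $\Omega$. Two reflections of a ray are \emph{stigmatic} if all the nearby rays which leave the first point meet again, to first order, at the second one (see Sect.~\ref{sec:rays}).
\begin{itemize}
\item[\bf(R)] There are arbitrarily long rays with finitely many reflections, all of them transversal and no two of them stigmatic.
\end{itemize}
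\emph{Condition {\rm(R)} holds if $\Omega$ is convex, and also if $\partial\Omega$ is disconnected} (Lemma~\ref{le:R}). So it is automatic in the separated case. Our main result is:

\begin{Theorem}\label{th:main}
Let {\rm(R)} hold. For every $T>0$ there is $s_0>0$, independent of $b$ and $K$, such that $\mathcal R_T\cap X_{1+s}$ is meagre in $X_{1+s}$ for $0\le s<s_0$. Moreover $\bigcup_{T>0}\mathcal R_T$ is meagre in $X_1$.
\end{Theorem}

The same obstruction holds when the control is the boundary deformation (Theorem~\ref{th:dir}). It also has a consequence for stabilization.

\begin{Corollary}\label{co:stab}
Let the two parts be separated, and let $T,M,\delta>0$. There is an initial state of norm $1$ in $X_1$ with the following property. If $u$ solves the elastic equation with this initial state and any traction $f\ge0$, and if $\|(u,u')\|_{X_1}\le M$ on $[0,T]$, then $\|(u(T),u'(T))\|_{X_1}\ge1-\delta$.
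\end{Corollary}

For example, the dissipative feedback $\partial_\nu u=\max(-u',0)$ never gives a uniform decay rate in this setting.

Two further results bound the size of the loss.

\begin{Theorem}\label{th:half}
Let {\rm(C)} hold.
\begin{enumerate}
\item There is $T_+$ such that, for $T\ge T_+$ and $s>1/2$, the elastic system reaches every state in $X_{1+s}$ at time $T$ with a nonnegative traction in $L^2(\Sigma_T)$.
\item Let the two parts be separated and $T>T_0$. Suppose that the states reached by~\eqref{eq:w}--\eqref{eq:bc} with $f\in C_c^\infty(\Gamma_1\times(0,T))$ are dense in $X_1$, as in Theorem~\ref{th:P}. Then for $s>1/2$ every state in $X_{1+s}$ is reached at time $T$ with a one-sided traction in $L^2(\Sigma_T)$.
\end{enumerate}
\end{Theorem}

A \emph{neck} is a segment which lies in $\Omega$ except for its ends, and whose ends are a local minimum point of $|x-x'|$ on $\partial\Omega\times\partial\Omega$.

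\begin{Theorem}\label{th:neck}
Suppose that there is a neck with both ends in $\Gamma_1$. Then $\mathcal R_T\cap X_{1+s}$ is meagre in $X_{1+s}$ for every $T>0$ and $0\le s<1/2$.
\end{Theorem}

\begin{Remark}\leavevmode
\begin{itemize}
\item Theorems~\ref{th:half} and~\ref{th:neck} can apply to the same body. Take it strictly star-shaped with respect to $x_0$, with two facing dimples joined by a neck which misses $x_0$. Remove a small ball centred at $x_0$ and clamp its boundary. For large $T$ the loss is then exactly $1/2$.
\item We do not determine the exact loss for other bodies. Our $s_0$ depends on $T$, and we do not know whether the loss can tend to zero as $T\to\infty$. Nor do we know a smooth region which violates~(R).
\item The tools are classical: geometric optics, Kronecker's theorem and Riesz products \cite[Ch.~V]{Z}. The phase shift that we exploit is the one behind the Talbot effect~\cite{BK}. The new step is a Riesz product with parabolically scaled frequencies, which stays positive through any prescribed number of reflections. The first part of Theorem~\ref{th:half} is a dual form of the familiar idea of adding a slowly varying positive control, cf.~\cite{PZ}. For duality under conic constraints see also~\cite{PTZ}.
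\end{itemize}
\end{Remark}

Section~\ref{sec:wave} collects what we need on the wave equation, and Sect.~\ref{sec:memory} reduces the problem with memory to the elastic one. The negative results are proved in Sect.~\ref{sec:main} and Theorem~\ref{th:half} in Sect.~\ref{sec:half}.

\subsection{Spaces, operators and reachable states}

The operator $A$ is defined by the form $\int_\Omega|\nabla u|^2$ on $\{u\in H^1(\Omega):u=0\text{ a.e. on }\Gamma_0\}$. It has an orthonormal basis of eigenfunctions $\varphi_m$, with eigenvalues $0<\mu_1^2\le\mu_2^2\le\dots$. Fourier coefficients refer to this basis, and $\|\cdot\|_r$ is the norm of $X_r$. We put $H_\infty=\bigcap H_r$ and $X_\infty=\bigcap X_r$.

The semigroup $e^{-tA}$ is sub-Markovian and ultracontractive \cite[Ch.~2]{Da}. Hence
\begin{equation}\label{eq:Linf}
A^{-1}:L^\infty\to L^\infty\quad\text{and}\quad A^{-m}:L^2\to L^\infty\ \ (m>d/4)\quad\text{are bounded.}
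\end{equation}
So the elements of $H_\infty$ are bounded. By local elliptic regularity they are smooth up to $\Gamma_1$.

Given initial data $z=(z^0,z^1)$, we write $\psi$ for the solution of~\eqref{eq:w} with $f=0$. We write $\phi$ for the corresponding elastic solution, which is defined for all real $t$ and conserves each norm $\|\cdot\|_r$. These solutions are called \emph{smooth} if $z\in X_\infty$. The pairing
\[
[U,z]=\langle\xi,z^1\rangle+\langle\eta,z^0\rangle,\qquad U=(\xi,\eta),
\]
identifies $X_{-s}$ with the dual of $X_{1+s}$. A traction $f$ \emph{reaches} $U$ at time $T$ if
\begin{equation}\label{eq:dual}
[U,z]=\int_{\Sigma_T}\psi(x,T-t)\dd f(x,t)\qquad\text{for all }z\in X_\infty .
\end{equation}
For $f\in L^2$, Green's formula shows that this means $(w(T),w'(T))=U$ for the weak solution $w$. For a measure it is the definition by transposition. We do not require $f$ to belong to the domain of the closure in Theorem~\ref{th:P}. A traction can be delayed, so $\mathcal R_T$ increases with $T$.

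\section{\label{sec:wave}Preliminaries on rays and high frequency waves}

\subsection{\label{sec:rays}Rays}

A ray is a unit speed billiard trajectory. We consider only rays with finitely many reflections, all transversal. A \emph{Jacobi field} $Y(t)$ is the component normal to the ray of the derivative of a family of rays. These fields form a symplectic space of dimension $2(d-1)$. Those which vanish at the $j$-th reflection form a Lagrangian subspace $\mathcal L_j$. The reflections $i\ne j$ are stigmatic when $\mathcal L_i=\mathcal L_j$.

The next lemma is the usual argument for extremal orbits.

\begin{Lemma}\label{le:R}
Along the ray which bounces back and forth on a neck, a nonzero Jacobi field vanishes at most once. Condition {\rm(R)} holds if $\partial\Omega$ is disconnected or if $\Omega$ is convex.
\end{Lemma}

\begin{proof}
Consider a chord of length $\ell$ which is normal to $\partial\Omega$ at both ends. If the ends move along the boundary, with transverse displacements $y_0$ and $y_1$, the second variation of the length is
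\begin{equation}\label{eq:second}
\ell^{-1}|y_1-y_0|^2+\mathcal K_0y_0\cdot y_0+\mathcal K_1y_1\cdot y_1 ,
\end{equation}
where $\mathcal K_0,\mathcal K_1$ are the curvature matrices at the ends. The Jacobi fields of the bouncing ray are continuous and affine between reflections. At a reflection $Y'$ jumps by $2\mathcal KY$, with $\mathcal K$ the matrix of that end. These are the Euler equations of
\[
\mathcal I(Y)=\int|Y'|^2\dd t+2\sum_{\rm reflections}\mathcal KY\cdot Y .
\]
For a neck, \eqref{eq:second} is nonnegative. So $\mathcal I\ge0$ on the continuous, piecewise affine fields with compact support. For a diameter of a convex region, \eqref{eq:second} is nonpositive. So $\mathcal I\le0$ on those of these fields which are affine between reflections.

Let a Jacobi field vanish at two times, which in the second case are reflection times. Replace it by zero outside the interval between them. The form $\mathcal I$ vanishes on the new field. Since $\mathcal I$ is semidefinite, this field satisfies the Euler equations also at the two times. Hence it is zero.

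This proves the first statement, and (R) for convex regions. If $\partial\Omega$ is disconnected, take a shortest curve in $\overline\Omega$ joining two different components. It touches $\partial\Omega$ only at its ends, so it is a segment, and it is a neck.
\end{proof}

Fix $T>0$ and a ray as in (R), defined on $[-T-1,T+1]$. Choose a time $t_0\in(-T-1,-T)$ which is not a reflection time. Denote by $x_0\in\Omega$ the position at $t_0$ and by $x_1,\dots,x_J$ the subsequent reflection points. Conjugate times are isolated, so we can arrange that no nonzero field in any $\mathcal L_j$ vanishes at $t_0$.

Let $y\in\R^{d-1}$ be Cartesian coordinates on the hyperplane $\Pi$ through $x_0$ normal to the ray. A nearby ray is determined by the point $y$ where it crosses $\Pi$ and by the component $\zeta$ of its velocity along $\Pi$. Let $x_j(y,\zeta)$ be its $j$-th reflection point and $\ell_j(y,\zeta)$ its length from $\Pi$ to that point. The first variation formula reads
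\begin{equation}\label{eq:first}
{\rm d}\ell_j=\zeta_j\cdot{\rm d}x_j-\zeta\cdot{\rm d}y,
\end{equation}
where $\zeta_j$ is the velocity on arrival. By the choice of $t_0$, $\partial_\zeta x_j$ is invertible. Hence
\[
\mathcal L_j=\ker{\rm d}x_j=\{{\rm d}\zeta=C_j\,{\rm d}y\}.
\]
The matrices $C_j$ are symmetric by~\eqref{eq:first} and pairwise distinct by (R).

The maps $x_j(\cdot,\cdot)$ are open, and the relative boundary $\partial\Gamma_0$ is closed and nowhere dense. After a small perturbation of the ray, which preserves the above properties, we may therefore assume that no $x_j$ lies on $\partial\Gamma_0$.

Now take a unit vector $e\in\R^{d-1}$ and a symmetric matrix $Q$ such that every $C_j-Q$ is invertible. For a small real parameter $p$, prescribe on $\Pi$ the phase
\[
S_0(y,p)=t_0+\tfrac12Qy\cdot y+p\,e\cdot y ,
\]
and extend it to a neighbourhood of $x_0$ as the solution of $|\nabla S_0|=1$ which increases along the ray. Its rays are those with $\zeta=Qy+pe$. Invertibility of $C_j-Q$ means that they have no caustic at $x_j$. So the equation $x=x_j(y,Qy+pe)$ can be solved for $y=y_j(x,p)$, and the phase at the $j$-th reflection is
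\[
S_j(x,p)=S_0(y_j,p)+\ell_j(y_j,Qy_j+pe),\qquad x\in\partial\Omega\text{ near }x_j .
\]
We put $\beta_j(x)=\partial_p^2S_j(x,0)$.

\begin{Lemma}\label{le:beta}
We can choose $e$ and $Q$ so that $\beta_1(x_1),\dots,\beta_J(x_J)$ are linearly independent over $\mathbb Q$.
\end{Lemma}

\begin{proof}
By~\eqref{eq:first}, $\partial_pS_j=e\cdot y_j$. When $x=x_j$ is kept fixed we have, at $p=0$, $C_j\,{\rm d}y=Q\,{\rm d}y+e\,{\rm d}p$. Therefore
\[
\beta_j(x_j)=e\cdot(C_j-Q)^{-1}e .
\]
Choose $e$ so that the numbers $c_j=e\cdot C_je$ are distinct. Then these $J$ rational functions of $Q$ are linearly independent over $\R$. Indeed, for $Q=r\,e\otimes e+M(I-e\otimes e)$ and $M\to\infty$ they tend to $1/(c_j-r)$, and these are independent functions of $r$. So each nontrivial relation with rational coefficients holds only on a null set of matrices $Q$. There are countably many such relations.
\end{proof}

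\subsection{Geometric optics}

The following lemma is the classical construction of oscillatory solutions; see \cite{Du,MF} for the passage through caustics and~\cite{Ra} for geometric optics in general. It uses the invertibility of the matrices $C_j-Q$, but not Lemma~\ref{le:beta}.

\begin{Lemma}\label{le:GO}
There are constants $\omega_j$ of modulus $1$ with the following property. Let $U_j\subset\partial\Omega$ be small neighbourhoods of the points $x_j$, $j\ge1$. Then there are $p_0>0$, an open interval $I\ni t_0$ and complex smooth elastic solutions $\phi_{k,p}$ such that, uniformly for $k\ge1$ and $|p|\le p_0$,
\begin{align}
\phi_{k,p}&=\sum_{x_j\in\Gamma_1}\omega_j\,a_j(x,t,p)\,e^{ik(S_j(x,p)-t)}+O(1/k)&&\text{on }\Gamma_1\times[-T,T],\label{eq:GOb}\\
\phi_{k,p}&=a_0(x,t,p)\,e^{ik(S_0(x,p)-t)}+O(1/k)&&\text{on }\Omega\times I.\label{eq:GOi}
\end{align}
The amplitudes are smooth and nonnegative. In the variable $x$, $a_j$ is supported in $U_j$ and $a_0$ near $x_0$, and $a_0(x_0,t_0,0)>0$. The derivatives of order $m$ of the remainder in~\eqref{eq:GOi} are $O(k^{m-1})$. If the rays meet neither a caustic nor $\Gamma_0$, then every $\omega_j$ equals $1$.
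\end{Lemma}

\begin{proof}
We recall the steps, in order to keep track of the signs and of the uniform norm. Near $t_0$ solve the transport equations for the phase $S_0-t$ to all orders, with a nonnegative leading amplitude of small support. Continue this packet as a wave in $\R^d$.

Stationary phase in the Fourier representation shows that the wave is $O(k^{-\infty})$ away from its rays, and that it has an expansion of the same form whenever the packet is away from caustics. Along a ray the leading amplitude is multiplied by a positive factor and by a power of $i$. This power is the same for all the rays of a small packet.

There is no caustic at $x_1$. There we add the reflected wave. On the boundary it has the same phase, and its amplitudes are determined recursively by the boundary condition. Its leading amplitude equals the incident one on $\Gamma_1$ and is opposite to it on $\Gamma_0$. We repeat this for each reflection, and cut each wave off outside a neighbourhood of its own leg of the ray. Everything depends smoothly on $p$.

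After a correction which is $O(k^{-\infty})$ in $C^\infty$, we obtain a function which satisfies \eqref{eq:GOb} and~\eqref{eq:GOi}, vanishes near $\partial\Gamma_0$, and satisfies the boundary conditions exactly. It solves the wave equation up to $O(k^{-\infty})$ in $C^\infty$. Its Cauchy data at $t_0$ belong to $C_c^\infty(\Omega)\subset H_\infty$. Let $\phi_{k,p}$ be the exact solution with these data.

The difference $v$ of the two functions solves $v''+Av=F$ with $F=O(k^{-\infty})$, and near $t_0$ the function $F$ is supported inside $\Omega$. By the energy estimate, all the time derivatives of $v$ are $O(k^{-\infty})$ in $L^2(\Omega)$. Iterating $v=A^{-1}(F-v'')$ and using~\eqref{eq:Linf}, we get $v=O(k^{-\infty})$ in $L^\infty$.
\end{proof}

Let $z_{k,p}$ be the data of $\phi_{k,p}$ at $t=0$. We record three consequences:
\begin{equation}\label{eq:cons}
\left\{\begin{array}{l}
\int_0^r\phi_{k,p}(x,t)\dd t=O(1/k)\ \text{ for }x\in\Gamma_1,\ |r|\le T,\\[1mm]
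\text{each fixed Fourier coefficient of $z_{k,p}$ is }O(1/k),\\[1mm]
\|z_{k,p}\|_m=O(k^m)\ \text{ for }m=1,2 .
\end{array}\right.
\end{equation}
For the first, integrate~\eqref{eq:GOb} by parts in $t$. For the second, test~\eqref{eq:GOi} with $\varphi_m(x)g(t)$, $g\in C_c^\infty(I)$, and do the same. The third is read off the data at $t_0$.

\section{\label{sec:memory}The boundary values of the solutions with memory}

In the separated case, square integrable tractions produce elastic states in $X_\alpha$ for some $\alpha\in(1/2,1)$; see \cite{LT91,Ta} and \cite[Sect.~2]{P}. We fix such an $\alpha$. The dual form of this regularity result is
\begin{equation}\label{eq:LT}
\|\phi\|_{L^2(\Sigma_T)}\le C\|z\|_{1-\alpha}.
\end{equation}

\begin{Lemma}\label{le:mem}
Let $\psi$ and $\phi$ have the same data $z\in X_\infty$. For $(x,t)\in\Sigma_T$,
\begin{equation}\label{eq:point}
|\psi(x,t)-\phi(x,t)|\le C\sup_{|r|\le T}\Big|\int_0^r\phi(x,t')\dd t'\Big| .
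\end{equation}
If the two parts are separated, we also have
\begin{equation}\label{eq:L2}
\|\psi-\phi\|_{L^2(\Sigma_T)}\le C\|z\|_{-\alpha}.
\end{equation}
The constants do not depend on $z$ or $x$.
\end{Lemma}

\begin{proof}
Put $\mathcal S(t)=A^{-1/2}\sin(tA^{1/2})$ and $\mathcal Mv=bv+K*v$, with convolutions taken over $(0,t)$. Then $\psi=\phi+\mathcal S*\mathcal M\psi$, and Picard iteration gives
\[
\psi-\phi=\sum_{n\ge1}\mathcal M^n(\mathcal S^{*n}*\phi),
\]
with convergence in every $C([0,T];H_r)$. Here $(\mathcal S^{*n}*\phi)(t)$ is the integral of
\[
\mathcal S(r_1)\cdots\mathcal S(r_n)\,\phi(t-r_1-\dots-r_n)
\]
over the simplex $r_i\ge0$, $\sum r_i\le t$. We apply d'Alembert's identity $\mathcal S(r)\phi(t)=\frac12\int_{t-r}^{t+r}\phi$ to each factor. Only times in $[-T,T]$ occur. Hence the value of this expression at $x$ is at most $T^{n-1}$ times the supremum in~\eqref{eq:point}. The simplex has volume at most $T^n/n!$, and $\mathcal M$ is bounded on $C([0,T])$. Summing over $n$ gives~\eqref{eq:point}.

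For fixed $r$, the function $t\mapsto\mathcal S(t-r)g$ is an elastic solution whose norm in $X_{1-\alpha}$ is $\|g\|_{H_{-\alpha}}$. By Gronwall's inequality, $\|\mathcal M\psi(r)\|_{H_{-\alpha}}\le C\|z\|_{-\alpha}$. Now~\eqref{eq:LT} and Minkowski's inequality give~\eqref{eq:L2}.
\end{proof}

\begin{Definition}
A sequence of real smooth elastic solutions $\phi_N$, with data $z_N$, is a \emph{test sequence} for the time $T$ if each Fourier coefficient of $z_N$ is bounded in $N$ and, for a constant $C$ independent of $N$,
\[
\phi_N\ge-C\ \text{ on }\Sigma_T,\qquad \Big|\int_0^r\phi_N(x,t)\dd t\Big|\le C\ \text{ for }x\in\Gamma_1,\ |r|\le T .
\]
\end{Definition}

\begin{Lemma}\label{le:Baire}
If $s\ge0$ and there is a test sequence with $\|z_N\|_{-s}\to\infty$, then $\mathcal R_T\cap X_{1+s}$ is meagre in $X_{1+s}$.
\end{Lemma}

\begin{proof}
By~\eqref{eq:point}, the solutions with memory satisfy $\psi_N\ge-C'$ on $\Sigma_T$ and $|\int_{\Sigma_T}\psi_N|\le C'$. Let $U$ be reached by $f=g-M$, with $g\ge0$ and $M\ge0$. Then~\eqref{eq:dual} gives $[U,z_N]\ge-C'(g(\Sigma_T)+M)$. So $\mathcal R_T\cap X_{1+s}$ is covered by the closed sets
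\[
\{U\in X_{1+s}:\ [U,z_N]\ge-m\text{ for all }N\},\qquad m=1,2,\dots
\]
Suppose that one of them contains a ball of radius $r>0$. We may assume that the centre $U_0$ has a finite Fourier expansion. Then $r\|z_N\|_{-s}\le m+[U_0,z_N]$, and the right side is bounded. This is a contradiction.
\end{proof}

\section{\label{sec:main}The proof that one-sided tractions lose derivatives}

The heart of the paper is the next lemma. We first draw its consequences.

\begin{Lemma}\label{le:key}
Let {\rm(R)} hold and $T>0$. There are $s_0>0$ and a test sequence such that $\|z_N\|_{-s}\to\infty$ for $0\le s<s_0$.
\end{Lemma}

Lemmas~\ref{le:Baire} and~\ref{le:key} give the first statement of Theorem~\ref{th:main}. The second follows by taking $s=0$ and the union over integer values of $T$.

\begin{proof}[Proof of Corollary~\ref{co:stab}]
By Hopf's lemma, the first eigenfunction can be taken positive on the compact set $\Gamma_1$. We have
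\[
\int_{\Sigma_T}\varphi_1\dd f=\langle u'(T)-u'(0),\varphi_1\rangle+\mu_1^2\int_0^T\langle u,\varphi_1\rangle\dd t .
\]
Since $f\ge0$, it follows that $f(\Sigma_T)\le C(1+T)M$.

Put $\phi=\phi_N/\|z_N\|_0$ and take the initial state $(-A^{-1}\phi'(0),\phi(0))$, which has norm $1$ in $X_1$. Green's formula gives
\[
\|(u(T),u'(T))\|_1\ge\langle u'(T),\phi(T)\rangle-\langle u(T),\phi'(T)\rangle=1+\int_{\Sigma_T}\phi\dd f .
\]
The last integral is at least $-C'(1+T)M/\|z_N\|_0$. It remains to take $N$ large.
\end{proof}

\subsection{The proof of Lemma~\ref{le:key}}

The idea is as follows. Tilt a wave of frequency $k$ by $p=\lambda k^{-1/2}$. As $k\to\infty$ its rays do not move, but at the $j$-th reflection it gains the phase $\lambda^2\beta_j/2$, which does not depend on $k$. We use this phase to cancel $\omega_j$. We then build a Riesz product out of waves which all have nearly the same value of $kp^2$.

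\paragraph{Step 1: cancelling the signs.}
Choose $e$ and $Q$ as in Lemma~\ref{le:beta}, and put $\delta=1/20$. By Kronecker's theorem \cite[Ch.~XXIII]{HW}, there is $\lambda>0$ such that
\begin{equation}\label{eq:Kr}
\big|\omega_je^{i\lambda^2\beta_j(x)/2}-1\big|<\delta,\qquad j=1,\dots,J,
\end{equation}
for $x=x_j$. The inequality persists on small neighbourhoods $U_j$ of the points $x_j$. We apply Lemma~\ref{le:GO} with these neighbourhoods.

\paragraph{Step 2: the frequencies.}
Let $q\ge8$ be an integer with $2\lambda/q\le p_0$. It will be fixed below, independently of $L$ and $N$. For $L\ge1$ and $\ep\in\{-1,0,1\}^{L-1}$ put
\[
\sigma_\ep=\sum_{l=1}^{L-1}\ep_lq^{l-L},\qquad \tau_\ep=\sum_{l=1}^{L-1}\ep_lq^{2(l-L)},
\]
\[
k_\ep=q^{2L}(1+\tau_\ep),\qquad p_\ep=\lambda q^{-L}\,\frac{1+\sigma_\ep}{1+\tau_\ep}.
\]
Then $|\sigma_\ep|,|\tau_\ep|\le2/q$ and $|p_\ep|\le2\lambda q^{-L}$. As $L$ and $\ep$ vary, the numbers $k_\ep$ are distinct positive multiples of $q^2$.

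Consider the Riesz products
\[
P_0=1,\qquad P_L(\vartheta)=\prod_{l=1}^L\big(1+\tfrac12\cos\vartheta_l\big).
\]
We have $P_{L-1}=\sum_\ep c_\ep e^{i\ep\cdot\vartheta}$ with $c_\ep=4^{-\sum|\ep_l|}$, and
\begin{equation}\label{eq:c}
\sum_\ep c_\ep=(3/2)^{L-1},\qquad\sum_\ep c_\ep^2=(9/8)^{L-1}.
\end{equation}
Every derivative of $1+\frac12\cos\vartheta_l$ is bounded in modulus by the function itself. Hence, for real $\vartheta$,
\begin{equation}\label{eq:der}
|\partial^\gamma P_{L-1}(\vartheta)|\le P_{L-1}(\vartheta)\qquad\text{for every multi-index }\gamma .
\end{equation}
We define
\[
W_L=\sum_{\ep\in\{-1,0,1\}^{L-1}}c_\ep\,\phi_{k_\ep,p_\ep},\qquad
\phi_N=\frac12\,\re\sum_{L=1}^N(1+\delta)^{-L}W_L .
\]

\paragraph{Step 3: the boundary values of $W_L$.}
Fix $j$. For $x\in U_j$ put
\[
\vartheta_l=q^{2l}\big(S_j(x,0)-t\big)+\lambda q^l\,\partial_pS_j(x,0).
\]
We have $k_\ep p_\ep=\lambda q^L(1+\sigma_\ep)$ and $k_\ep p_\ep^3=O(q^{-L})$. So Taylor's formula in $p$ gives
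\[
k_\ep\big(S_j(x,p_\ep)-t\big)=\vartheta_L+\sum_{l<L}\ep_l\vartheta_l+\frac{\lambda^2\beta_j(x)}2\,\frac{(1+\sigma_\ep)^2}{1+\tau_\ep}+O(q^{-L}).
\]
Also $a_j(x,t,p_\ep)=a_j(x,t,0)+O(q^{-L})$. These estimates are uniform in $L$ and $\ep$. Put
\[
G(\sigma,\tau)=\omega_j\exp\Big(\frac{i\lambda^2\beta_j(x)}2\,\frac{(1+\sigma)^2}{1+\tau}\Big)=\sum_{m,n\ge0}G_{mn}\sigma^m\tau^n .
\]
From~\eqref{eq:GOb} and~\eqref{eq:c} we obtain, on $\Sigma_T$,
\begin{equation}\label{eq:W}
W_L=\sum_{x_j\in\Gamma_1}a_j(x,t,0)\,e^{i\vartheta_L}\sum_\ep c_\ep G(\sigma_\ep,\tau_\ep)e^{i\ep\cdot\vartheta}+O\big((2/q)^L\big),
\end{equation}
where $\vartheta$ and $G$ depend on $j$.

We compare the inner sum with $P_{L-1}$, pointwise. The function $G$ is holomorphic for $|\sigma|,|\tau|\le1/2$, and it is bounded there by a constant $M$ independent of $x$, $j$, $q$ and $L$. So $|G_{mn}|\le M2^{m+n}$. Next,
\[
\sum_\ep c_\ep\sigma_\ep^m\tau_\ep^ne^{i\ep\cdot\vartheta}
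=\Big(-i\sum_{l<L}q^{l-L}\partial_{\vartheta_l}\Big)^m\Big(-i\sum_{l<L}q^{2(l-L)}\partial_{\vartheta_l}\Big)^nP_{L-1},
\]
and by~\eqref{eq:der} this is at most $(2/q)^{m+n}P_{L-1}$ in modulus. Finally $|G_{00}-1|<\delta$ by~\eqref{eq:Kr}. We require that $M\big((1-4/q)^{-2}-1\big)\le\delta$. Then, for every $L$,
\begin{equation}\label{eq:rel}
\Big|\sum_\ep c_\ep G(\sigma_\ep,\tau_\ep)e^{i\ep\cdot\vartheta}-P_{L-1}\Big|\le2\delta P_{L-1}.
\end{equation}

\paragraph{Step 4: the bound from below.}
Note that $\frac12P_{L-1}\cos\vartheta_L=P_L-P_{L-1}$ and that $a_j\ge0$. So \eqref{eq:W} and~\eqref{eq:rel} give
\[
\tfrac12\,\re W_L\ge\sum_{x_j\in\Gamma_1}a_j(x,t,0)\big(P_L-(1+\delta)P_{L-1}\big)-C(2/q)^L .
\]
After multiplication by $(1+\delta)^{-L}$, the sum over $L$ telescopes:
\[
\phi_N\ge\sum_{x_j\in\Gamma_1}a_j(x,t,0)\big((1+\delta)^{-N}P_N-1\big)-C\ge-C'\qquad\text{on }\Sigma_T,
\]
with $C'$ independent of $N$. Moreover $\sum_L\sum_\ep c_\ep/k_\ep<\infty$. By~\eqref{eq:cons}, $\{\phi_N\}$ is a test sequence.

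\paragraph{Step 5: the size of the data.}
By~\eqref{eq:GOi}, on $\Omega\times I$ we have $\phi_N=a_0(x,t,0)\,g_N(x,t)+O(1)$, uniformly in $N$, where
\[
g_N=\frac12\,\re\sum_{L=1}^N(1+\delta)^{-L}\sum_\ep c_\ep e^{ik_\ep(S_0(x,p_\ep)-t)}.
\]
For fixed $x$ this is a trigonometric polynomial in $t$, with period $2\pi/q^2$ and distinct frequencies. By Parseval's identity and~\eqref{eq:c}, its mean square is
\[
\frac18\sum_{L=1}^N(1+\delta)^{-2L}(9/8)^{L-1}\ge\frac19\Big(\frac{50}{49}\Big)^N .
\]
We now fix $q$, so large that in addition $a_0(x,t,0)$ has a positive lower bound for $x$ near $x_0$ and $|t-t_0|\le\pi/q^2$. Since $\|\phi_N(t)\|_{L^2(\Omega)}\le\|z_N\|_0$, we get
\[
\|z_N\|_0\ge c\,(50/49)^{N/2}\qquad\text{for large }N.
\]
On the other hand, $\|z_N\|_1\le C(2q^2)^N$ by \eqref{eq:cons} and~\eqref{eq:c}. The interpolation inequality
\begin{equation}\label{eq:int}
\|z\|_0^{1+s}\le\|z\|_{-s}\|z\|_1^s
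\end{equation}
shows that $\|z_N\|_{-s}\to\infty$ for
\[
0\le s<s_0=\frac{\log(50/49)}{2\log(2q^2)} .
\]
This proves Lemma~\ref{le:key}, and with it Theorem~\ref{th:main} and Corollary~\ref{co:stab}.\qed

\subsection{The proof of Theorem~\ref{th:neck}}

Use the ray which bounces on the neck. Take $Q=I/r$ with $r>0$ small. To first order, the rays of the phase then come from the point of the ray at time $t_0-r$. By Lemma~\ref{le:R} they meet no caustic, and they do not meet $\Gamma_0$. So Lemma~\ref{le:GO} applies with all $\omega_j=1$.

Let $F_N(t)=1+2\sum_{k=1}^N(1-k/N)\cos kt\ge0$ be the Fej\'er kernel, and put
\[
\phi_N=2\,\re\sum_{k=1}^N(1-k/N)\,\phi_{k,0}.
\]
On $\Sigma_T$ we have $\phi_N=\sum_ja_j\,(F_N(S_j-t)-1)+O(\log N)$. Together with~\eqref{eq:cons}, this shows that $\phi_N/\log N$ is a test sequence.

On $\Omega\times I$ we have $\phi_N=a_0\,(F_N(S_0-t)-1)+O(\log N)$, and the first derivatives of the remainder are $O(N)$. On a small interval around $0$, the $L^2$ norm of $F_N$ is at least $cN^{1/2}$ and that of $F_N'$ is at most $CN^{3/2}$. Hence $\|z_N\|_0\ge cN^{1/2}$ and $\|z_N\|_1\le CN^{3/2}$ for large $N$. By~\eqref{eq:int}, $\|z_N\|_{-s}\ge cN^{1/2-s}$. For $s<1/2$ this grows faster than $\log N$, and Lemma~\ref{le:Baire} applies.\qed

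\subsection{Control by the boundary deformation}

Replace the boundary conditions in~\eqref{eq:bc} by $w=f$ on the whole of $\partial\Omega$. In this subsection $A$ is the Dirichlet Laplacian. The natural state space is $X_0=L^2(\Omega)\times H^{-1}(\Omega)$, and reachability is defined by~\eqref{eq:dual} with $-\partial_\nu\psi$ in place of $\psi$ and $\partial\Omega$ in place of $\Gamma_1$.

\begin{Theorem}\label{th:dir}
Let {\rm(R)} hold. For every $T>0$ there is $s_0>0$ such that, for $0\le s<s_0$, the states in $X_s$ reached at time $T$ by one-sided deformations form a meagre subset of $X_s$.
\end{Theorem}

\begin{proof}
Use $k^{-1}\phi_{k,p}$ in place of $\phi_{k,p}$. The error $v$ in the proof of Lemma~\ref{le:GO} is now $O(k^{-\infty})$ in $C^1$, by elliptic regularity. The reflections are transversal, so $-\partial_\nu(k^{-1}\phi_{k,p})$ has the form~\eqref{eq:GOb}, with the sum taken over all reflections, new unimodular constants and new nonnegative amplitudes. Steps 1--4 and the proof of~\eqref{eq:point} therefore apply to the normal derivatives.

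The time derivative of $k^{-1}\phi_{k,p}$ has the form~\eqref{eq:GOi}, up to the factor $-i$. Step 5, applied to $\phi_N'$, gives $\|z_N\|_1\ge c(50/49)^{N/2}$ and $\|z_N\|_2\le C(2q^2)^N$. So $\|z_N\|_{1-s}\to\infty$ for $s<s_0$. Since $X_{1-s}$ is the dual of $X_s$, we conclude as in Lemma~\ref{le:Baire}.
\end{proof}

\section{\label{sec:half}The proof that the loss is at most one half}

Assume (C). By~\eqref{eq:dual}, the set of the $z\in X_\infty$ with $\|\phi\|_{L^2(\Sigma_{T_0})}\le1$ is weakly bounded in $X_0$, hence bounded. Thus
\begin{equation}\label{eq:obs}
\|z\|_0\le C\|\phi\|_{L^2(\Sigma_{T_0})},\qquad z\in X_\infty ,
\end{equation}
and the same holds on every time interval of length $T_0$. We write $g_\pm=\max(\pm g,0)$.

\begin{Lemma}\label{le:L1}
Let $s>1/2$ and $T_1>T_0$. There is $C$ such that, for every interval $I$ of length $T_1$ and every $z\in X_\infty$,
\[
\|z\|_{-s}\le C\Big\|\int_I|\phi(\cdot,t)|\dd t\Big\|_{L^2(\Gamma_1)} .
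\]
\end{Lemma}

\begin{proof}
The function with Fourier transform $(1+\mu^2)^{-s/2}$ belongs to $L^2(\R)$. Multiply it by a nonzero even test function with nonnegative Fourier transform, supported in $|t|<(T_1-T_0)/2$. The product $\kappa$ is even and square integrable, and $\hat\kappa(\mu)\ge c(1+\mu^2)^{-s/2}$.

The convolution over $\R$ of $\kappa$ and $\phi$ is the solution with data $\hat\kappa(A^{1/2})z$. The norm of these data in $X_0$ is at least $c\|z\|_{-s}$. Apply~\eqref{eq:obs} to this solution on the central subinterval of $I$ of length $T_0$. Then use Young's inequality $\|\kappa*g\|_{L^2}\le\|\kappa\|_{L^2}\|g\|_{L^1}$ in $t$, for each $x\in\Gamma_1$.
\end{proof}

Let $\varrho\in C_c^\infty(0,T)$, with $0\le\varrho\le1$ and $\varrho=1$ on an interval of length $T_1$. We have $|\phi|=\phi+2\phi_-$ and $\int\varrho\phi\dd t=-\int\varrho''A^{-1}\phi\dd t$. The norm of $A^{-1}\phi(t)$ in $H_1$ is at most $\|z\|_{-1}$. So Lemma~\ref{le:L1} and the trace theorem give
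\begin{equation}\label{eq:basic}
\|z\|_{-s}\le C_s\Big(\|\varrho''\|_{L^1}\|z\|_{-1}+\sqrt T\,\|\phi_-\|_{L^2(\Sigma_T)}\Big),\qquad s>1/2 .
\end{equation}
The constant $C_s$ depends on $T_1$, but not on $T$ or $\varrho$.

\paragraph{The first statement of Theorem~\ref{th:half}.}
Take $T_1=T_0+1$ and $\varrho(t)=\varrho_0(t/T)$, where $\varrho_0\in C_c^\infty(0,1)$ equals $1$ on $[1/3,2/3]$. Then $\|\varrho''\|_{L^1}=O(1/T)$. Choose $T_+\ge3T_1$ so that $C_1\|\varrho''\|_{L^1}\le1/2$ for $T\ge T_+$. Using~\eqref{eq:basic} first with $s=1$ and then with any $s>1/2$, we find
\[
\|z\|_{-s}\le C\|\phi_-\|_{L^2(\Sigma_T)} .
\]
Replacing $z$ by $-z$ gives the same inequality with $\phi_+$.

Let $U\in X_{1+s}$. On the subspace of $L^2(\Sigma_T)$ formed by the traces $g=\phi(\cdot,T-\cdot)$, the functional $g\mapsto[U,z]$ is well defined. It is dominated by the sublinear functional $M\|g_+\|_{L^2}$, with $M=C\|U\|_{1+s}$. By the Hahn--Banach theorem there is $f\in L^2(\Sigma_T)$ which satisfies~\eqref{eq:dual} and $\int fg\le M\|g_+\|_{L^2}$ for all $g\in L^2(\Sigma_T)$. Taking $g\le0$ shows that $f\ge0$.

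\paragraph{The second statement of Theorem~\ref{th:half}.}
We may assume $1/2<s<\alpha$. Take $T_0<T_1<T$. From \eqref{eq:basic} and~\eqref{eq:L2},
\begin{equation}\label{eq:comp}
\|z\|_{-s}\le C\big(\|\psi_-\|_{L^2(\Sigma_T)}+\|z\|_{-\alpha}\big).
\end{equation}
We claim that
\begin{equation}\label{eq:final}
\|z\|_{-s}\le C\Big(\|\psi_-\|_{L^2(\Sigma_T)}+\Big|\int_{\Sigma_T}\psi\Big|\Big),\qquad z\in X_\infty .
\end{equation}
Otherwise there are $z_n$ with $\|z_n\|_{-s}=1$ for which the expression in parentheses tends to zero. Then $\psi_n\to0$ in $L^1(\Sigma_T)$. By compactness we may assume that $z_n\to z$ in $X_{-\alpha}$, and $z\ne0$ by~\eqref{eq:comp}.

We show first that $z\in X_0$. By~\eqref{eq:L2}, $\phi_n-\psi_n$ converges in $L^2(\Sigma_T)$ to some $g$. Hence $\phi_n\to g$ in $L^1(\Sigma_T)$. Let $\kappa_h$ be an even mollifier in time, and $\phi$ the elastic solution with data $z$. Then $\kappa_h*\phi$ is a smooth solution, and on $\Gamma_1\times(h,T-h)$ its trace is $\kappa_h*g$. For small $h$, \eqref{eq:obs} bounds its data in $X_0$ by $C\|g\|_{L^2}$. Letting $h\to0$ gives $z\in X_0$.

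Now let $U_f$ be the state reached by $f\in C_c^\infty(\Gamma_1\times(0,T))$. The right side of~\eqref{eq:dual} is a continuous function of the data in the norm of $X_{-\alpha}$. For the contribution of $\psi-\phi$ this follows from~\eqref{eq:L2}, and for that of $\phi$ from two integrations by parts in time. So $U_f\in X_{1+\alpha}$ and
\[
[U_f,z]=\lim_n\,[U_f,z_n]=0 .
\]
The states $U_f$ are dense in $X_1$ and $z\in X_0$. Hence $z=0$, a contradiction which proves~\eqref{eq:final}.

Finally, let $U\in X_{1+s}$. We apply the Hahn--Banach theorem as above, now with the sublinear functional $M\big(\|g_+\|_{L^2}+|\int g|\big)$. We obtain $f\in L^2(\Sigma_T)$ which reaches $U$ and satisfies $\int fg\ge-M\int g$ for every $g\ge0$. That is, $f\ge-M$. The proof of Theorem~\ref{th:half} is complete.\qed

\begin{Remark}
In the second statement one cannot always take $f\ge0$. If $K=0$ and $b\ge\mu_1^2$, the first mode does not oscillate, and every nonnegative traction gives $\langle w(T),\varphi_1\rangle\ge0$ for $\varphi_1\ge0$.
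\end{Remark}

\end{document}
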